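# The Minimal Number of Inputs for a Linear State Transfer Has Approximation Exponent 1/2 Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many independent input signals must be shared among the actuated nodes of an $n$-dimensional linear system to carry out one given state transfer exactly. Whenever the transfer is feasible, fewer than $\sqrt{2n}$ signals suffice, and for rational data a suitable wiring can be found in polynomial time. Unless ${\rm NP}\subseteq{\rm BPP}$, the minimal number of signals cannot be approximated in polynomial time within $n^{1/2-\epsilon}$ for any $\epsilon>0$, even for stable symmetric systems.

## I. Introduction

The control of a network uses two resources: the nodes that are actuated, and the independent signals that drive them [1]. One signal may be wired, with fixed gains, to many nodes. Three questions about these resources have been studied:

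- *(Nodes for controllability)* How many actuated nodes make a system controllable? This number can be approximated within $O(\log n)$, which is optimal unless ${\rm P}={\rm NP}$ [2].
- *(Signals for controllability)* Given actuators that make the system controllable, how many signals must drive them? The answer is the largest geometric multiplicity of an eigenvalue of the system matrix [3, Ch. 1], which can be as large as $n$.
- *(Nodes for reachability)* How many actuated nodes make one given transfer feasible [4]? Jadbabaie, Olshevsky, Pappas, and Tzoumas [5] proved that this number cannot be approximated within $2^{\log^{1-\delta}n}$ unless NP has randomized quasi-polynomial algorithms.

See [6] for a recent survey, and [7] for the selection of columns of a given input matrix. This note treats the fourth combination, which to our knowledge has not been considered.

> **Minimal Input Reachability Problem.** Given a linear system, a state transfer, and a set of actuated nodes that makes the transfer feasible, find the fewest signals that, wired to these nodes with constant gains, keep it feasible.

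The question does not arise when every node can be actuated directly, since one signal then suffices. It arises when the actuated nodes are few, which is the aim of [4], [5]. We determine both its worst-case answer and its approximation exponent.

> **Contribution 1.** Every feasible transfer can be carried out with $r$ signals, where $r(r+1)/2\le n$. This bound is sharp for every $n$. For rational data, a greedy algorithm meets it in polynomial time.

> **Contribution 2.** Unless ${\rm NP}\subseteq{\rm BPP}$, for each small $\epsilon>0$, no polynomial-time algorithm can distinguish the transfers that need at most $n^\epsilon$ signals from those that need more than $n^{1/2-\epsilon}$. Nor can it distinguish those that need at most two from those that need more than $n^{1/3-\epsilon}$.

We also show that one can decide in polynomial time whether one signal suffices, while the same question for two signals is complete for the existential theory of the reals, $\exists\mathbb R$.

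The problem is a structured case of affine rank minimization. The existence statement in Contribution 1 can therefore also be deduced from a known bound: an affine space of matrices, all of rank at least $r$, has codimension at least $r(r+1)/2$ (see [8]). Hardness results for rank problems, such as $\exists\mathbb R$-completeness [9] or the subpolynomial gaps over finite fields in [10], do not automatically pass to a structured case.

Our reduction borrows three ideas. These are evaluation at powers of primes, from sparse interpolation [11]; isolation by expanders, from sparse recovery [12]; and the principle that locally linearly dependent operators have a low-rank combination [13]. Encoding assignments by low-rank moment matrices is also an established technique; see, e.g., [10].

Section II formalizes the problem, and Section III proves Contribution 1. Section IV states the complexity results, and Section V proves them. Section VI concludes.

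## II. Minimal Input Reachability Problem

We use the actuation model of [5].

**System.** Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\mathcal S\subseteq\{1,\dots,n\}$. Let $B_{\mathcal S}$ be $B$ with the rows outside the actuated node set $\mathcal S$ replaced by zeros. The dynamics are
$$\dot x(t)=Ax(t)+B_{\mathcal S}u(t),\qquad t\ge t_0. \tag{1}$$
◀

**Definition 1 (Wiring).** A *wiring with $r$ signals* is a constant matrix $G\in\mathbb R^{m\times r}$. It restricts the input in (1) to the form $u(t)=Gw(t)$, where $w(t)\in\mathbb R^r$. ◀

**Problem 1 (Minimal Input Reachability).** Given

- times $t_1>t_0$ and states $x_0,x_1\in\mathbb R^n$, and
- a system (1) for which the transfer from $x(t_0)=x_0$ to $x(t_1)=x_1$ is feasible,

find a wiring with the fewest signals under which the transfer remains feasible. We denote this number of signals by $r^\star$. ◀

For a matrix or vector $F$, write $\mathcal R(F)={\rm Range}[F,AF,\dots,A^{n-1}F]$. This is the smallest $A$-invariant subspace containing the columns of $F$. Set $v=x_1-e^{A(t_1-t_0)}x_0$.

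**Proposition 1** ([14, Ch. 6]). *The transfer is feasible under the wiring $G$ if and only if $v\in\mathcal R(B_{\mathcal S}G)$.*

We disregard the trivial case $v=0$, so $r^\star\geq1$. In computational statements, $A$, $B$, and $v$ are rational and given in binary. Note that $v=x_1$ when $x_0=0$.

## III. Square-Root Bound on the Number of Inputs

**Theorem 1 (Sufficiency).** *Every instance of Problem 1 has a feasible wiring with $r$ signals, where $r(r+1)/2\le n$. For rational data, such a wiring can be computed in polynomial time. In particular, Problem 1 is approximable within $\sqrt{2n}$.*

*Proof.* Let $b_1,\dots,b_m$ be the columns of $B_{\mathcal S}$, and let $R_0=\{0\}$. For $i=1,\dots,n+1$, choose $k_i$ to maximize the dimension of $R_i=R_{i-1}+\mathcal R(b_{k_i})$. Put $d_i=\dim R_i-\dim R_{i-1}$.

Fix $i\in\{0,\dots,n\}$ and let $d=d_{i+1}$. The space $R_i$ is $A$-invariant. By the greedy choice, each $b_k$ generates a cyclic subspace of dimension at most $d$ in $\mathbb R^n/R_i$. That subspace is therefore spanned by the images of $A^jb_k$, $0\le j<d$. Since $v\in\mathcal R(B_{\mathcal S})$, solving a linear system gives $y_0,\dots,y_{d-1}\in\mathbb R^m$ with
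$$v-\sum_{j<d}A^jB_{\mathcal S}y_j\in R_i .$$
Hence $G=[e_{k_1},\dots,e_{k_i},y_0,\dots,y_{d-1}]$ is a feasible wiring with $i+d_{i+1}$ signals.

Output the best of these wirings, and let $r$ be its number of signals. Then $r\le d_1\le n$, and $d_{i+1}\ge r-i$ for all $i$. Therefore
$$n\ \ge\ \sum_{i=0}^{r-1}d_{i+1}\ \ge\ \frac{r(r+1)}2. \qquad ∎$$

All our lower bounds use the following construction.

**Definition 2 (Symmetric instance).** An instance of Problem 1 is *symmetric* if $x_0=0$, $B=I$, and $A$ is symmetric and negative definite. ◀

**Lemma 1.** *Let $C_j\in\mathbb Q^{p_j\times N}$ for $j=1,\dots,J$, and put $C_0=I-\sum_{j\ge1}C_j^\top C_j$. Let $z_j\in{\rm Range}(C_j)$ be rational, for $j=0,\dots,J$. In polynomial time one can construct a symmetric instance with $n=N+\sum_{j\geq1}p_j$ and*
$$r^\star=\min\{\dim V:\ V\text{ a subspace of }\mathbb R^N,\ z_j\in C_jV\text{ for }j=0,\dots,J\}.$$

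*Proof.* Stack $C_1,\dots,C_J$ into a matrix $C$, and $z_0,\dots,z_J$ into a vector $z$. Let
$$\Sigma=\begin{pmatrix}0&-C^\top\\ C&0\end{pmatrix},\qquad Q=(I+\Sigma)(I-\Sigma)^{-1}.$$
Since $\Sigma$ is skew-symmetric, $Q$ is a rational orthogonal matrix. Its first $N$ columns are
$$\begin{pmatrix}C_0\\ 2C\end{pmatrix}(I+C^\top C)^{-1}.$$
Let $\Lambda$ be diagonal, equal to $-(j+1)$ on the $j$-th block of coordinates. Take $A=Q^\top\Lambda Q$, $\mathcal S=\{1,\dots,N\}$, and $x_1=Q^\top z$.

For a wiring $G$, let $G'$ consist of its first $N$ rows, and put $V=(I+C^\top C)^{-1}{\rm Range}(G')$. The projection onto each block is a polynomial in $\Lambda$, so
$$Q\,\mathcal R(B_{\mathcal S}G)=C_0V\times C_1V\times\dots\times C_JV .$$
As $G$ ranges over the wirings with $r$ signals, $V$ ranges over all subspaces of dimension at most $r$. Proposition 1 gives the formula for $r^\star$, and $V=\mathbb R^N$ shows that the transfer is feasible. ∎

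**Example 1 (Sharpness).** Let $k\geq2$. Apply Lemma 1 with $N=k$, with $C_j=2[\,I_j\ \ 0\,]$ and $z_j=e_j\in\mathbb R^j$ for $1\le j<k$, and with $z_0=e_k$. The matrix $C_0$ is diagonal and invertible. So for each $j\le k$, an admissible $V$ contains a vector whose first nonzero coordinate is the $j$-th. Hence $r^\star=k$, while $n=k(k+1)/2$.

Adding isolated nodes with zero target shows that the bound of Theorem 1 is attained for every $n\geq 3$. For $n\le2$ it is attained trivially. ◀

## IV. Inapproximability of Minimal Input Reachability

The ratio in Theorem 1 uses no lower bound other than $r^\star\ge1$. Our main result says that its exponent is nevertheless optimal.

**Theorem 2 (Inapproximability).** *Fix $\epsilon\in(0,1/4)$ and assume ${\rm NP}\not\subseteq{\rm BPP}$. On symmetric instances of Problem 1 with $n$ large, no polynomial-time algorithm, even a randomized one with bounded error, can distinguish:*

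*(a) the case $r^\star\le n^\epsilon$ from the case $r^\star>n^{1/2-\epsilon}$;*

*(b) the case $r^\star\le2$ from the case $r^\star>n^{1/3-\epsilon}$.*

*In particular, $r^\star$ cannot be approximated in polynomial time within $n^{1/2-\epsilon}$.*

The last assertion is part (a) with $\epsilon/2$ in place of $\epsilon$. The next theorem shows that the number two in part (b) cannot be lowered. Recall that $\exists\mathbb R\supseteq{\rm NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems [15].

**Theorem 3 (One and two inputs).** *Whether $r^\star\le1$ can be decided in polynomial time. Deciding whether $r^\star\le2$ is $\exists\mathbb R$-complete, even on symmetric instances.*

**Remark 1.** Passing from controllability to one transfer lowers the worst-case number of signals from $n$ to about $\sqrt{2n}$. It also replaces an eigenvalue formula by a quantity that is hard to approximate over almost its whole range. ◀

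**Remark 2.** The hard instances of [5] have $A^2=0$. In the proof of Theorem 1 this gives $d_1\le2$, so two signals suffice there for every feasible $\mathcal S$. Theorem 2 therefore requires a different construction. ◀

## V. Proof of Inapproximability of Minimal Input Reachability

### A. Standard tools

An *exponential polynomial* is a finite sum $f(j)=\sum_\alpha P_\alpha(j)\alpha^j$, where the $\alpha$ are distinct nonzero complex numbers and the $P_\alpha$ are polynomials. Its *order* is $\sum(1+\deg P_\alpha)$, taken over the nonzero $P_\alpha$.

**Fact 1 (Linear recurrences).** A sequence that satisfies, on an interval of integers, a constant-coefficient linear recurrence of order $d$ with nonzero first and last coefficients agrees there with an exponential polynomial of order at most $d$. If an exponential polynomial of order at most $d$ vanishes at $d$ consecutive integers, then all its $P_\alpha$ are zero.

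**Fact 2 (Bézout inequality [16]).** Let $W$ be a complex algebraic set defined by $E$ equations of degree at most $3$. If $\dim W<d$, then any coordinate projection of $W$ to $\mathbb C^d$ lies in the zero set of a nonzero polynomial of degree at most $3^E$.

**Fact 3 (Expanders [17, Theorem 3.3]).** Let $\Phi$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$, and let $h,s\ge2$ be integers. For $y\in\mathbb F_q$ and a polynomial $\sigma$ over $\mathbb F_q$ of degree less than $\ell$, put
$$\eta_y(\sigma)=\big((\sigma^{h^i}\bmod\Phi)(y)\big)_{i=0}^{s-1}\in\mathbb F_q^{\,s}.$$
Every set $X$ of at most $h^s$ such polynomials satisfies
$$\sum_{y}|\eta_y(X)|\ge\big(q-(\ell-1)(h-1)s\big)|X|.$$

### B. Sketch of Proof of Theorem 2

By Lemma 1, we need affine subspaces for which it is hard to find a low-dimensional subspace $V$ meeting all of them.

Suppose that $Y(\theta)$ is an affine family of matrices whose least rank is hard to estimate. A first attempt is to ask $V$ to contain, for each column index, a pair consisting of some $\theta$ and that column of $Y(\theta)$. This fails, because $V$ may use different values of $\theta$ for different columns. We repair it by using many random combinations of the columns. A dimension count then shows that changing $\theta$ does not help (Lemma 2).

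The resulting system has dimension about the number of parameters of $Y$ times its number of rows. To obtain the exponent $1/2$, both numbers must be nearly linear in the rank lower bound. We achieve this with Hankel matrices (Lemma 3). A low-rank Hankel matrix describes a short weighted list of truth assignments. Linear equations will force every assignment in such a list to satisfy a given formula.

### C. From matrices to inputs

**Lemma 2.** *Let $Y(\theta)=Y_0+\sum_{i=1}^P\theta_iY_i$, where the $Y_i$ are rational $p\times p'$ matrices, and let $K\geq2$ be an integer. In randomized polynomial time one can construct a symmetric instance with $n=(P+p)(p+1)$ such that:*

1. *$r^\star\le1+{\rm rank}\,Y(\theta)$ for every $\theta\in\mathbb R^P$;*
2. *if ${\rm rank}\,Y(\theta)>K$ for every $\theta\in\mathbb C^P$, then $r^\star>K/2$ with probability at least $3/4$.*

*Proof.* Let $N=P+p$ and $E=Np$. Draw $\omega_1,\dots,\omega_N\in\mathbb Z^{p'}$ with independent entries, uniform on $\{1,\dots,4^{E+1}\}$. These entries have polynomially many bits. Put
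$$L_j=\{(\theta,y)\in\mathbb R^P\times\mathbb R^p:\ y=Y(\theta)\omega_j\},\qquad j=1,\dots,N.$$
Each $L_j$ is nonempty and is given by $p$ rational linear equations $C_j(\theta,y)=z_j$. Lemma 1, with $z_0=0$, yields an instance of the stated dimension. In it, $r^\star$ is the least dimension of a subspace meeting every $L_j$.

For any real $\theta$, the subspace spanned by $(\theta,0)$ and $\{0\}\times{\rm Range}\,Y(\theta)$ meets every $L_j$. This proves statement 1.

For statement 2, let $r=\lfloor K/2\rfloor$, and regard the $\omega_j$ as variables. Let $W$ be the set of tuples
$$(U,w_1,\dots,w_N,\omega_1,\dots,\omega_N)\in\mathbb C^{N\times r}\times(\mathbb C^r)^N\times(\mathbb C^{p'})^N$$
such that, writing $Uw_j=(\theta^j,y^j)$, we have $y^j=Y(\theta^j)\omega_j$ for all $j$. These are $E$ equations of degree at most $3$.

Once $U$ and the $w_j$ are fixed, each $\omega_j$ must solve a linear system of rank at least $K+1$. Hence
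$$\dim W\le 2Nr+N(p'-K-1)<Np'.$$
By Fact 2, some nonzero polynomial in $(\omega_1,\dots,\omega_N)$ of degree at most $3^E$ vanishes on the projection of $W$.

If $r^\star\le r$, our random tuple belongs to this projection: take the columns of $U$ to span a subspace meeting every $L_j$. By the Schwartz–Zippel lemma [18], this has probability at most $3^E/4^{E+1}\le1/4$. ∎

### D. From formulas to matrices

Fix an integer $s\ge5$; constants in $O(\cdot)$ may depend on $s$. Let $\varphi$ be a nonempty 3-CNF formula with $\ell$ variables and three distinct variables in each clause. By adding unused variables, we may assume that $\ell$ is large and that there are at most $\ell$ clauses.

Choose powers of two $h\in[\ell^s,2\ell^s)$ and $q\in[2s\ell h,4s\ell h)$, and set $K=h^s$. For a sequence $f(0),\dots,f(T)$ with $T\geq K$, define the Hankel matrix
$$H(f)=\big(f(a+b)\big)_{0\le a\le T-K,\ 0\le b\le K}.$$

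**Lemma 3.** *In polynomial time one can compute integers $M=O(h^2)$ and $T=O(h^2K)$, with $T\ge2K$, and a rational, possibly empty, affine space $\mathcal A$ of $M$-tuples of sequences on $\{0,\dots,T\}$, such that:*

1. *if $\varphi$ is satisfiable, then $\mathcal A$ contains a tuple in which every sequence has the form $j\mapsto\lambda\beta^j$, with $\lambda,\beta$ rational and depending on the sequence;*
2. *if some complex point of $\mathcal A$ has ${\rm rank}\,H(f)\le K$ for each of its sequences $f$, then $\varphi$ is satisfiable.*

*Proof.* We construct $\mathcal A$ and then prove the two statements.

*Hash maps.* Identify an assignment $\sigma\in\{0,1\}^\ell=\mathbb F_2^\ell$ with the polynomial having these coefficients, and take the maps $\eta_y$ of Fact 3. The polynomial $\Phi$ can be found in deterministic polynomial time [19]. Since $h$ and $q$ are powers of two, each $\eta_y$ is $\mathbb F_2$-linear.

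Let $X$ be a nonempty set of at most $K$ assignments. Because $q\geq2s\ell h$, Fact 3 gives some $y$ with $|\eta_y(X)|>|X|/2$. Consequently:

> **(I)** There are $y\in\mathbb F_q$ and $\sigma\in X$ such that no other member of $X$ has the hash value $\eta_y(\sigma)$.

*Views.* For each clause $c$ and each $y\in\mathbb F_q$, define a group homomorphism, which we call a *view*:
$$\pi:\mathbb Z^\ell\to\mathbb F_2^3\times\mathbb F_q^{\,s},\qquad \pi(z)=\big(\bar z|_c,\ \eta_y(\bar z)\big).$$
Here $\bar z=z\bmod2$, and $\bar z|_c$ is its restriction to the variables of $c$. Within a fiber of $\pi$, either all $\bar z$ satisfy $c$ or all violate it. By linear algebra over $\mathbb F_2$, we compute two sets:

- $\mathcal T_\pi$ contains one zero-one vector from each nonempty fiber that satisfies $c$. Thus $|\mathcal T_\pi|\le8q^s$.
- $\mathcal G_\pi$ consists of $2e_1,\dots,2e_\ell$ and the zero-one vectors of a basis of the kernel of $\pi$ on $\mathbb F_2^\ell$. Thus $\mathcal G_\pi\subseteq\ker\pi$ and $|\mathcal G_\pi|\le2\ell$.

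*Equations.* Let $\gamma(z)=2^{z_1}3^{z_2}5^{z_3}\cdots$, using the first $\ell$ primes. This is an injective homomorphism from $\mathbb Z^\ell$ to the positive rationals.

The unknown sequences are $f_0$ and the sequences $f_{\pi,g,i}$, for every view $\pi$, every $g\in\mathcal G_\pi$, and $1\le i\le2\ell^2$. Their number is
$$M\le1+4\ell^4q=O(\ell^5h)=O(h^2).$$
Set $T=2(M+1)K+8q^s$. Since $q^s\le(4s)^s\ell^sK=O(hK)$, we have $T=O(h^2K)$.

Introduce also scalar unknowns $\tau_{\pi,\rho}$ for $\rho\in\mathcal T_\pi$. For every view $\pi$, impose $\sum_\rho\tau_{\pi,\rho}=1$ and, for $j=0,\dots,T$,
$$f_0(j)-\sum_{\rho\in\mathcal T_\pi}\tau_{\pi,\rho}\,\gamma(\rho)^j=\sum_{g,i}\big(\gamma(g)^j-1\big)f_{\pi,g,i}(j). \tag{2}$$
This is a linear system of polynomial bit size. Let $\mathcal A$ be the projection of its solution set onto the sequences.

*Proof of statement 1.* Let $\sigma$ satisfy $\varphi$, and put $f_0(j)=\gamma(\sigma)^j$. For a view $\pi$, let $\rho\in\mathcal T_\pi$ represent the fiber of $\sigma$. Set $\tau_{\pi,\rho}=1$, and set the other scalars of this view to zero.

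Subtracting at most $\ell$ of the zero-one vectors in $\mathcal G_\pi$ from $\sigma-\rho$ leaves a vector with even entries of absolute value at most $\ell+1$. Hence there is a path $\rho=z^0,z^1,\dots,z^L=\sigma$ with steps $z^i-z^{i-1}=\pm g_i$, where $g_i\in\mathcal G_\pi$, and with $L\le\ell+\ell(\ell+1)/2\le2\ell^2$. Put
$$f_{\pi,g_i,i}(j)=\begin{cases}\gamma(z^{i-1})^j&\text{if }z^i=z^{i-1}+g_i,\\ -\gamma(z^i)^j&\text{if }z^i=z^{i-1}-g_i,\end{cases}$$
and set the other sequences of this view to zero. The $i$-th step contributes $\gamma(z^i)^j-\gamma(z^{i-1})^j$ to the right side of (2). The sum telescopes, so (2) holds.

*Proof of statement 2.* Take a complex solution in which every $H(f)$ has rank at most $K$. The $K+1$ columns of $H(f)$ are dependent, so there is a nonzero vector $\kappa$ with
$$\sum_{b=0}^K\kappa_bf(a+b)=0,\qquad 0\le a\le T-K.$$
After dropping leading and trailing zeros of $\kappa$, this is a recurrence on an interval containing $[K,T-K]$. By Fact 1, $f$ agrees on $[K,T-K]$ with an exponential polynomial $\sum_\alpha P_\alpha(j)\alpha^j$ of order at most $K$.

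For $z\in\mathbb Z^\ell$, write $[f]_z=P_{\gamma(z)}(0)$, taken to be zero if $\gamma(z)$ does not occur. Since $\gamma$ is injective, $[f]_z\ne0$ for at most $K$ vectors $z$.

Substitute these exponential polynomials into (2). The difference of the two sides has order at most $2MK+8q^s$, and it vanishes at $T-2K+1>2MK+8q^s$ consecutive integers. By Fact 1, all its coefficient polynomials vanish. Reading off the constant term at $\gamma(z)$ gives
$$[f_0]_z-\tau_{\pi,z}=\sum_{g,i}\big([f_{\pi,g,i}]_{z-g}-[f_{\pi,g,i}]_z\big), \tag{3}$$
where $\tau_{\pi,z}=0$ for $z\notin\mathcal T_\pi$.

Define the weight of an assignment by ${\rm wt}(\sigma)=\sum_{\bar z=\sigma}[f_0]_z$. At most $K$ assignments have nonzero weight. Each fiber of $\pi$ is invariant under translation by $g\in\mathcal G_\pi$, so the right side of (3) sums to zero over it. This has two consequences:

- the weights of all assignments sum to $\sum_\rho\tau_{\pi,\rho}=1$;
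- the weights sum to zero over each fiber that violates the clause of its view.

Fix a clause $c$, and let $X$ be the set of assignments of nonzero weight that violate $c$. Suppose $X\neq\emptyset$. Take $y$ and $\sigma$ from (I), and consider the fiber of $\sigma$ in the view $(c,y)$. All its assignments violate $c$ and have hash value $\eta_y(\sigma)$. So $\sigma$ is its only assignment of nonzero weight, which contradicts the second consequence.

Thus every assignment of nonzero weight satisfies every clause. By the first consequence, such an assignment exists. ∎

### E. Proof of Theorem 2

Choose $s\ge5$ so that
$$\frac2s<\epsilon,\qquad\frac{s}{2s+8}>\frac12-\epsilon,\qquad\frac{s}{3s+12}>\frac13-\epsilon. \tag{4}$$
Given $\varphi$, apply Lemma 3. If $\mathcal A$ is empty, then $\varphi$ is unsatisfiable and we stop. Otherwise, Gaussian elimination gives a rational affine parametrization of $\mathcal A$ with at most $M(T+1)=O(h^{s+4})$ parameters. Rename the sequences $f_1,\dots,f_M$.

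*Proof of part (a).* Let $Y(\theta)$ stack $H(f_1),\dots,H(f_M)$ vertically, and apply Lemma 2. Here $P$ and $p$ are $O(h^{s+4})$, and $p\geq K$. Therefore $h^s\le n=O(h^{2s+8})$.

- If $\varphi$ is satisfiable, then at some real $\theta$ every block has rank at most one. Hence $r^\star\le M+1=O(h^2)$. By (4), this is at most $n^\epsilon$ for large $\ell$.
- If $\varphi$ is unsatisfiable, then at every complex $\theta$ some block has rank greater than $K$. Hence $r^\star>h^s/2$ with probability at least $3/4$. By (4), $h^s/2>n^{1/2-\epsilon}$ for large $\ell$.

*Proof of part (b).* Let $Y(\theta)$ be an $M\times M$ block matrix with diagonal blocks $H(f_1),\dots,H(f_M)$. Each entry outside these blocks is a new free parameter. Now $p=O(h^{s+4})$ and $P=O(h^{2s+8})$, so Lemma 2 gives $n=O(h^{3s+12})$.

- If $\varphi$ is satisfiable, take $f_k(j)=\lambda_k\beta_k^{\,j}$ from Lemma 3. The matrix with entry $\lambda_k\beta_k^a\beta_i^b$ in row $(k,a)$ and column $(i,b)$ has the required diagonal blocks and rank at most one. Hence $r^\star\le2$.
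- If $\varphi$ is unsatisfiable, then at every complex $\theta$ some diagonal block has rank greater than $K$. Hence, with probability at least $3/4$ and for large $\ell$, we have $r^\star>h^s/2>n^{1/3-\epsilon}$.

For fixed $s$, both reductions run in time polynomial in $\ell$. An algorithm distinguishing the cases in (a) or in (b) would therefore place 3-SAT in BPP. ∎

### F. Proof of Theorem 3

*One input.* For a subspace or vector $W$, let $\mu_W$ and $\nu_W$ be the monic polynomials of least degree such that $\mu_W(A)$ annihilates $W$ and $\nu_W(A)$ maps $W$ into $\mathcal R(v)$. Then $\mu_W$ divides $\mu_v\nu_W$.

Call a vector $b$ *good* if $v\in\mathcal R(b)$. We must decide whether ${\rm Range}(B_{\mathcal S})$ contains a good vector. We have
$$\dim\mathcal R(b)=\deg\mu_b,\qquad \dim\big(\mathcal R(b)+\mathcal R(v)\big)=\deg\mu_v+\deg\nu_b .$$
So $b$ is good if and only if $\mu_b=\mu_v\nu_b$.

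Start from $W={\rm Range}(B_{\mathcal S})$, and repeat the following steps, which never discard a good vector.

1. If $\mu_v$ does not divide $\mu_W$, answer no. Indeed, a good $b\in W$ would give $\mu_v\mid\mu_b\mid\mu_W$.
2. Otherwise let $\chi=\mu_W/\mu_v$, which divides $\nu_W$. If $\chi=\nu_W$, answer yes. Indeed, $W$ is not a finite union of proper subspaces, so some $b\in W$ has $\mu_b=\mu_W$. Then $\mu_b\mid\mu_v\nu_b\mid\mu_v\nu_W=\mu_b$, so $b$ is good.
3. Otherwise replace $W$ by $\{b\in W:\chi(A)b\in\mathcal R(v)\}$. Every good $b\in W$ survives, since $\nu_b=\mu_b/\mu_v$ divides $\chi$. The dimension drops, since $\deg\chi<\deg\nu_W$.

There are at most $n+1$ rounds of rational linear algebra. Each $\chi$ is a monic rational divisor of the characteristic polynomial of $A$, and so has polynomial bit size. The procedure therefore runs in polynomial time.

*Two inputs.* The condition $r^\star\le2$ says that $v=\sum_{j<n}A^jB_{\mathcal S}Gw_j$ for some $G\in\mathbb R^{m\times2}$ and $w_j\in\mathbb R^2$. Hence the problem is in $\exists\mathbb R$.

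Conversely, by naming intermediate results, any polynomial system can be rewritten as affine equations in $\xi\in\mathbb R^k$ together with equations $\xi_a\xi_b=\xi_c$. We may assume that the affine equations are consistent. In coordinates $(\alpha,\beta,y,y')\in\mathbb R^{2+2k}$, consider the nonempty affine subspaces
$$\begin{aligned}
L_1&=\{\alpha=1,\ \beta=0,\ y'=0,\ y\text{ solves the affine equations}\},\\
L_2&=\{\alpha=0,\ \beta=1,\ y=0\},\\
L_3&=\{\alpha=\beta=1,\ y=y'\},\\
L_{abc}&=\{\alpha=1,\ \beta=y_a,\ y'_b=y_c\}\quad\text{for each equation }\xi_a\xi_b=\xi_c .
\end{aligned}$$
A subspace of dimension at most two meets $L_1$ and $L_2$ exactly when it is spanned by vectors $(1,0,\xi,0)$ and $(0,1,0,\xi')$, with $\xi$ solving the affine equations. It then meets $L_3$ exactly when $\xi=\xi'$. In that case its points with $\alpha=1$ are $(1,\beta,\xi,\beta\xi)$, so it meets $L_{abc}$ exactly when $\xi_a\xi_b=\xi_c$. Lemma 1, with $z_0=0$, completes the reduction. ∎

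## VI. Concluding Remarks

A feasible state transfer needs fewer than $\sqrt{2n}$ signals, however many nodes are actuated. Unless ${\rm NP}\subseteq{\rm BPP}$, the greedy wiring that achieves this bound also has the best possible approximation exponent.

Two problems remain open. First, when two signals are promised to suffice, the best exponent achievable in polynomial time lies between $1/3$ and $1/2$ under the same hypothesis, and we do not know its value. Second, our hard instances concern exact reachability and use entries with polynomially many bits. The hardness result of [5] tolerates an error in the final state, and it would be interesting to know whether Theorem 2 does as well.
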